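# Exact Importance Scores for Lightweight Federated Pruning: Linear Time for Most Weights of Regular Dithered ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—The importance of a weight is defined by the change in loss caused by deleting it. Evaluating this for all $V$ weights directly takes $V$ forward passes, so pruning methods, including those for wireless federated learning (FL), rely on proxies. This paper shows that most of the exact values are far cheaper. We consider ReLU networks of fixed depth with $O(n)$ units, $V=\Theta(n^2)$ weights, bounded operator norms and biases, and normalized inputs. The biases receive an independent uniform dither of fixed amplitude. The weights are otherwise arbitrary and may be trained. For every $k\ge1$, our algorithm uses $O(kV)$ expected operations per sample and returns the exact post-deletion loss of the dithered model for all but an expected $O(1/k)$ fraction of the weights. On $N$ samples, all but an expected $O(N/k)$ fraction of the scores are exact. Two conditional lower bounds complement this result. For $V^{\Omega(1)}\le k\le O(V^{1/4})$, no combinatorial algorithm improves the single-sample trade-off by a polynomial factor, unless triangles can be detected combinatorially in truly subcubic time. For unrestricted ReLU networks without dither, computing even 1% of the scores exactly takes $V^{2-o(1)}$ time under the Orthogonal Vectors hypothesis.

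## 1 Introduction

Federated learning at the wireless edge asks weak devices to train large models. The lightweight FL (LTFL) framework of Hou *et al.* [1] reduces their load by pruning the model, quantizing the gradient and controlling the transmission power. Its pruning step starts from a natural criterion: the importance of a weight is the squared change in the local loss when that weight is set to zero [1, Eq. (11)]. Because of its cost, this criterion is immediately replaced by the magnitude of the weight [1, Eq. (12)], which does not depend on the device's data.

Similar substitutions go back to the earliest work on pruning [2], [3]. Three obstacles explain them.

- *Many deletions.* Direct evaluation takes one forward pass per weight, hence at least $V^2$ operations per sample.
- *Finite changes.* Backpropagation gives all $V$ derivatives at once, but a deletion is not infinitesimal and can switch ReLU units on or off.
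- *Cascades.* A switched unit changes the inputs of later units, which may switch in turn.

This paper studies whether the quadratic cost is real.

### 1.1 Related Works

One line of work approximates the loss change. Mozer and Smolensky [2], Molchanov *et al.* [4] and Lee *et al.* [5] use Taylor expansions, and LeCun *et al.* [3] use a diagonal Hessian approximation. Influence functions have been used for channel pruning [6]. In interpretability, Kramár *et al.* [7] recompute the first affected attention nonlinearity and linearize the rest. Our algorithm treats the first affected ReLU in the same way. These methods do not guarantee exact values.

A second line concerns complexity. Baur and Strassen [8] showed that a gradient costs a constant number of function evaluations. Martens *et al.* [9] gave evidence that the Hessian diagonal has no such algorithm. Harel and Krishnamurthy [10] gave similar evidence for simulating all single faults of a Boolean circuit.

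Our method uses known ideas about piecewise linear functions. Lemma 1 is a form of Griewank's abs-normal representation [11]. Verification methods linearize units whose state cannot change [12], and convergence proofs for wide networks count the units that do change [13]. Hanin and Rolnick [14] use bounded bias densities to count linear regions. Our dither is an instance of smoothed analysis [15]. The lower bounds use random self-reduction [16] and polynomial encodings of Orthogonal Vectors [17], [18].

**TABLE 1.** Computing all post-deletion losses for one sample on a regular network. The last three rows assume a fixed dither amplitude and give expected costs.

| Method | Operations | Exact values |
|---|---|---|
| Direct evaluation | $O(V^2)$ | All |
| Magnitude or first-order proxy | $O(V)$ | No guarantee |
| Theorem 2(a) | $O(kV)$ | All but an expected $O(1/k)$ fraction |
| Theorem 2(b), small contribution of each weight | $O(V^{5/4})$ | All |
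| Theorem 2(c), fully connected with Gaussian weights | $O(V\log^{3/2}V)$ | All, with high probability |

### 1.2 Motivations and Contributions

In a network of width $n$, a typical deletion moves the input vector of a later layer by about $n^{-1/2}$ in Euclidean norm. Such a change rarely switches a unit unless that unit is within about $1/n$ of its threshold. Only a few units are that close, and *they are the same units for all $V$ deletions*. One backward pass from each of them therefore serves all weights together.

The contributions are as follows.

- We give a scoring algorithm for layered ReLU networks, allowing skip connections and weight sharing within a layer. Under dither, we bound its number of backward passes and its number of inexact outputs (Theorem 1).
- For regular dithered networks (Assumptions 1 and 2) and a fixed number of samples, any fixed fraction below one of the scores is exact in expectation, at expected cost $O(V)$ (Theorem 2). To our knowledge, this is the first linear-time guarantee for exact deletion scores in deep networks.
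- We reduce triangle detection to the scoring problem. This shows that the single-sample trade-off is conditionally optimal in the exponent among combinatorial algorithms, up to $k=O(V^{1/4})$ (Theorem 3).
- For unrestricted networks without dither, we prove nearly quadratic lower bounds under the Orthogonal Vectors hypothesis (Theorem 4).

Section 2 describes the model and Section 3 analyzes a deletion. Section 4 presents the algorithm, Section 5 gives the lower bounds, and Section 6 concludes. The longer proofs are in the appendices.

## 2 System Model

### 2.1 Network Model

The units are arranged in layers $0,\dots,L$, and layer $0$ holds the input. Every other unit $j$ computes
$$z_j=b_j+\sum_i W_{ji}a_i,\qquad a_j=\phi_j(z_j).\tag{1}$$
The sum runs over units of earlier layers, and $\phi_j$ is either $\max\{\cdot,0\}$ or the identity. There are $H$ ReLU units, $E$ edges and no isolated units. The last layer $O$ consists of identity units. The loss $\ell(a_O)$ of a sample can be evaluated in $O(|O|)$ operations.

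Each edge carries a fixed coefficient or one of the trainable weights $w_1,\dots,w_V$. The edges carrying $w_v$ end at distinct units of a single layer, and $T_v$ denotes the set of these units. Units that share a bias also lie in a single layer. This covers fully connected, convolutional and residual layers, average pooling, and normalization with frozen statistics.

### 2.2 Model Pruning

Let $F$ be the average loss over the $N$ samples of a device. As in [1], [4], the importance score of weight $v$ is
$$I_v=\big(F(\boldsymbol w)-F(\boldsymbol w|_{w_v=0})\big)^2.\tag{2}$$
For a pruning ratio $\rho$, the device removes the $\lfloor\rho V\rfloor$ weights with the smallest scores, breaking ties by index.

It suffices to compute the $V$ post-deletion losses of each sample. We therefore fix one sample unless stated otherwise. Cost means the number of arithmetic operations and comparisons, so one forward or backward pass costs $O(E)$.

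## 3 Analysis of Weight Deletion

### 3.1 Basic Assumptions

**Assumption 1 (dither):** Each bias parameter of the ReLU units equals a nominal value plus an independent uniform variable on $[-\sigma,\sigma]$, where $0<\sigma\le1$. The weights, nominal biases and data are fixed before these variables are drawn.

**Assumption 2 (regularity):** The depth $L$ and a constant $\kappa\ge1$ are fixed, and for some $n$ the following hold.

- Each layer has at most $\kappa n$ units, $|O|\le\kappa$, and $V\ge n^2/\kappa$.
- The matrix of coefficients entering each layer has operator norm at most $\kappa$.
- Each nominal bias has magnitude at most $\kappa$ and is shared by at most $\kappa$ units.
- Each input has Euclidean norm at most $\kappa\sqrt n$.

The server can enforce Assumption 1 before broadcasting the model. Under it, all scores refer to the dithered model. Assumption 2 implies $V,E=\Theta(n^2)$ and $H=O(n)$. For convolutional networks, it describes a growing number of channels with feature maps of fixed size. Under Assumption 2, $C$ and the implied constants depend only on $L$ and $\kappa$.

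### 3.2 Deletion Analysis

Let $a^v$ be the vector of activations after deleting weight $v$, and let $W$ be the full matrix of undeleted coefficients. Define the *direct change* and the *propagated change* by
$$e_j^v=(a_j^v-a_j)\,\mathbf 1\{j\in T_v\},\qquad y^v=W(a^v-a).\tag{3}$$
If the edge $i\to j$ carries $w_v$, then $e_j^v=\phi_j(z_j-w_va_i)-a_j$. All direct changes can thus be computed in $O(E)$ operations.

Put $d_j=\mathbf 1\{z_j>0\}$ for ReLU units and $d_j=1$ for the others. The linearization error of unit $j$ is
$$\psi_j(t)=\phi_j(z_j+t)-\phi_j(z_j)-d_jt,$$
with $\psi_j=0$ for inputs. We say that $v$ *flips* $j$ if $\psi_j(y_j^v)\ne0$. This requires $j$ to be a ReLU unit with $z_j$ between $0$ and $-y_j^v$.

Finally, let $D=\operatorname{diag}(d_j)$ and $J=W(I-DW)^{-1}$. The inverse exists because $W$ is strictly triangular. The entry $J_{ji}$ is the derivative of $z_j$ with respect to $a_i$ when all ReLU states are frozen. It vanishes unless $j$ lies in a later layer than $i$. One backward pass from $z_j$ gives row $j$ of $J$.

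**Lemma 1:** For every weight $v$ and unit $j$,
$$y_j^v=\sum_{i\in T_v}J_{ji}e_i^v+\sum_iJ_{ji}\,\psi_i(y_i^v).\tag{4}$$
Moreover, $a_O^v=a_O+y_O^v+e_O^v$.

*Proof:* Up to and including the layer of $T_v$, we have $y_j^v=0$ and $a_j^v-a_j=e_j^v$. In later layers, $e_j^v=0$ and $z_j$ changes by $y_j^v$. In both cases,
$$a_j^v-a_j=d_jy_j^v+\psi_j(y_j^v)+e_j^v.$$
This gives the claim about $O$. It also gives $(I-DW)(a^v-a)=e^v+\psi(y^v)$. Multiplying by $J$ proves (4). ∎

**Lemma 2:** Let Assumption 1 hold, let $j$ be a ReLU unit, and let $r>0$. Conditionally on all dither variables except that of $j$, the value $y_j^v$ is fixed and
$$\Pr(|z_j|\le r)\le\frac r\sigma,\qquad \Pr(v\text{ flips }j)\le\frac{|y_j^v|}{2\sigma},\qquad \Pr(v\text{ flips }j,\ |z_j|>r)\le\frac{(y_j^v)^2}{8\sigma r}.\tag{5}$$

*Proof:* Both $y_j^v$ and $z_j-b_j$ depend only on earlier layers, which do not use the dither of $j$. Hence $z_j$ is conditionally uniform on an interval of length $2\sigma$. The three events confine it to intervals of lengths $2r$, $|y_j^v|$ and $(|y_j^v|-r)^+$. To finish, use $(t-r)^+\le t^2/(4r)$. ∎

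The last bound in (5) is quadratic in $y_j^v$, so Euclidean norms control its sum. Define the *total sensitivity*
$$S=\sum_{v=1}^V\ \sum_{j\text{ ReLU}}(y_j^v)^2.$$

**Lemma 3:** Under Assumptions 1 and 2, every realization of the dither satisfies $\|y^v\|\le C\|e^v\|$ for all $v$, and $S\le Cn$.

*Proof:* See Appendix A. ∎

## 4 Algorithm Design

### 4.1 Scoring by Watching Near-Threshold Units

Algorithm 1 evaluates (4), keeping the nonlinear terms only for a set $K$ of *watched* units.

> **Algorithm 1: Post-deletion losses for one sample**
>
> **Input:** the network, the sample and a radius $r>0$.
>
> 1. Run a forward pass. Set $K=\{j\text{ ReLU}:|z_j|\le r\}$ and compute all $e^v$.
> 2. For each $j\in K\cup O$, compute row $j$ of $J$ by a backward pass.
> 3. For each weight $v$:
>    - Set $\hat y_j=\sum_{i\in T_v}J_{ji}e_i^v$ for all $j\in K\cup O$.
>    - Visit the units $i\in K$ in layer order. If $\psi_i(\hat y_i)\ne0$, add $J_{ji}\psi_i(\hat y_i)$ to $\hat y_j$ for all $j\in K\cup O$.
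>    - Return $\ell(a_O+\hat y_O+e_O^v)$ for weight $v$.

Let $X$ be the number of pairs $(v,j)$ such that $v$ flips $j$. Let $Y$ be the number of these pairs with $j\notin K$.

**Theorem 1:** For every network in Section 2.1, Algorithm 1 returns the exact loss for each weight that flips only watched units. Hence at most $Y$ outputs are inexact. The cost is
$$O\big((|K|+|O|)(E+X+|K|Y)\big).\tag{6}$$
Under Assumption 1,
$$\mathbb E|K|\le\frac{Hr}{\sigma},\qquad \mathbb EY\le\frac{\mathbb ES}{8\sigma r}.\tag{7}$$

*Proof:* Suppose that $v$ flips only watched units. Then the second sum in (4) can be restricted to $K$. By induction over the layers, $\hat y_i=y_i^v$ when unit $i$ is visited, and finally $\hat y_O=y_O^v$. Lemma 1 shows that the returned loss is exact.

The passes, initializations, visits and loss evaluations cost $O((|K|+|O|)E)$, because $V\le\sum_v|T_v|\le E$. Each nonzero correction costs another $O(|K|+|O|)$. The weights that flip only watched units cause at most $X$ corrections in total. There are at most $Y$ other weights, and each causes at most $|K|$ corrections. This proves (6). Summing the first and third bounds in (5) proves (7). ∎

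**Remark 1:** The product of the two bounds in (7) is $H\,\mathbb ES/(8\sigma^2)$. For regular networks this is $O(V/\sigma^2)$. The *fraction* of inexact outputs is therefore controlled by the *number* of watched units, whatever the width.

### 4.2 Performance Guarantee

**Theorem 2:** Let Assumptions 1 and 2 hold, let $k\ge1$, and run Algorithm 1 with $r=\sigma k/H$.

**(a)** For each sample, the expected number of backward passes is at most $k+|O|$, and the expected cost is at most $CkV/\sigma^2$. The expected fraction of inexact losses is at most
$$\frac{C}{\sigma^2k}.\tag{8}$$
With $N$ samples, the expected number of inexact scores is at most $CNV/(\sigma^2k)$. For every $\rho$, the same bound holds for the expected number of selected weights that exact scores would not select.

**(b)** If $k\ge C\tau\sqrt n/\sigma$, all losses of a sample are exact whenever $\max_v\|e^v\|\le\tau/\sqrt n$.

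**(c)** In place of Assumption 2, consider a fully connected network of fixed depth with input and hidden widths $n$. Let its weights be independent $\mathcal N(0,2/n)$ variables, independent of the sample and the biases. Suppose that $|O|$ and the magnitudes of the input entries and nominal biases are at most $\kappa$, where $\kappa\ge5$. If $n$ is large and $k\ge C\sigma^{-1}\log^{3/2}n$, then with probability at least $1-1/n$ the network is regular and all losses of the sample are exact.

*Proof:* See Appendix B. ∎

**Remark 2:** Fix $L$, $\kappa$ and $\sigma$. A device that tolerates a fraction $\delta$ of inexact scores needs $O(N/\delta)$ passes per sample instead of $V$. This number does not grow with the model. Part (a) does not identify the inexact scores. The condition in part (b) can be checked after the forward pass.

## 5 Lower Bounds

### 5.1 Optimality of the Trade-Off

The combinatorial Boolean matrix multiplication conjecture asserts that truly subcubic running times require algebraic methods of the Strassen type. It is equivalent to the same assertion for triangle detection [19]. Since "combinatorial" has no agreed formal definition, we state the reduction itself.

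**Theorem 3:** Let $n$ be a sufficiently large power of $4$, and let $k$ be a power of $2$ with $4\le k\le\sqrt n$. Consider fully connected networks satisfying Assumptions 1 and 2 with $L=\kappa=5$ and $\sigma=1$, with one sample and squared loss. Suppose that an algorithm $\mathcal A$ has an expected fraction of inexact scores at most $1/(4000k)$ on each of them.

Then triangles in an $n$-vertex graph can be detected with high probability using $O((n/k)\log n)$ calls to $\mathcal A$. Each call needs $O(n^2)$ additional operations, none of which uses fast matrix multiplication.

*Proof:* See Appendix C. ∎

**Remark 3:** Algorithm 1 meets this accuracy at cost $O(kV)$. Cost $O(k^{1-\eta}V)$ with $0<\eta\le1$ and $k\ge n^\gamma$ would detect triangles in $O(n^{3-\gamma\eta}\log n)$ operations. For a combinatorial algorithm and $\gamma>0$, this would contradict the conjecture. Improvements through fast matrix multiplication are not excluded.

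### 5.2 Networks without Dither

The Orthogonal Vectors (OV) problem gives vectors $A_1,\dots,A_m,B_1,\dots,B_m\in\{0,1\}^d$ and asks whether $\langle A_i,B_j\rangle=0$ for some $i,j$. The OV hypothesis states that for every $\epsilon>0$ there is a $c$ such that no randomized algorithm solves the case $d=c\log m$ in time $O(m^{2-\epsilon})$. It follows from the randomized Strong Exponential Time Hypothesis [20].

**Theorem 4:** Assume the OV hypothesis. Consider ReLU networks with $V$ edges, unshared weights, polynomially bounded integer parameters, one sample and squared loss. Fix $\epsilon,c>0$ and $\rho,\gamma\in(0,1)$. No algorithm with running time $O(V^{2-\epsilon})$ solves either of the following tasks with probability at least $2/3$ on all such networks.

**(a)** For networks with three hidden layers, select $\lfloor\rho V\rfloor$ weights whose total score is within a factor $V^c$ of the minimum.

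**(b)** For networks of polylogarithmic depth, return $V$ scores of which at least $\gamma V$ are exact.

*Proof:* See Appendix D. ∎

**Remark 4:** The depth in part (a) is minimal. With two hidden layers and unshared weights, a deletion directly changes one activation $a_i$. A scalar output is a piecewise linear function of $a_i$, with at most one breakpoint per edge leaving $i$. Sorting these breakpoints gives all scores in $O(V\log V)$ operations.

**Remark 5:** The networks in Theorem 4 are not regular. However, scaling their inputs, biases and label by $\lambda>0$ multiplies $S$ by $\lambda^2$ and all scores by $\lambda^4$. Small total sensitivity alone therefore does not make scoring easy.

## 6 Conclusion

This paper examined the importance criterion that LTFL replaces by weight magnitude. For regular dithered ReLU networks and a fixed number of samples, most exact scores cost a constant number of backward passes. The single-sample trade-off between cost and exactness is conditionally optimal in the exponent for combinatorial algorithms, in the range of Theorem 3. For unrestricted networks, the quadratic cost is essentially unavoidable under the OV hypothesis.

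The constants in Theorem 2 can grow exponentially with depth, and they also grow with the size of convolutional feature maps. We report no experiments. We also do not claim that ranking by (2) improves the convergence bound of [1], since deleting many weights involves interactions that (2) does not measure. Smooth activations, attention layers and the optimal dependence on $N$ remain open.

## References

[1] X. Hou, J. Wang, J. Du, C. Jiang, Y. Ren, and D. Niyato, "Lightweight federated learning over wireless edge networks," arXiv:2507.09546, 2025.

[2] M. Mozer and P. Smolensky, "Skeletonization: A technique for trimming the fat from a network via relevance assessment," in *Proc. NIPS*, 1988.

[3] Y. LeCun, J. Denker, and S. Solla, "Optimal brain damage," in *Proc. NIPS*, 1989.

[4] P. Molchanov, A. Mallya, S. Tyree, I. Frosio, and J. Kautz, "Importance estimation for neural network pruning," in *Proc. CVPR*, 2019.

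[5] N. Lee, T. Ajanthan, and P. Torr, "SNIP: Single-shot network pruning based on connection sensitivity," in *Proc. ICLR*, 2019.

[6] H. Cheng, M. Zhang, and J. Q. Shi, "Influence function based second-order channel pruning: Evaluating true loss changes for pruning is possible without retraining," arXiv:2308.06755, 2023.

[7] J. Kramár, T. Lieberum, R. Shah, and N. Nanda, "AtP\*: An efficient and scalable method for localizing LLM behaviour to components," arXiv:2403.00745, 2024.

[8] W. Baur and V. Strassen, "The complexity of partial derivatives," *Theor. Comput. Sci.*, vol. 22, 1983.

[9] J. Martens, I. Sutskever, and K. Swersky, "Estimating the Hessian by back-propagating curvature," in *Proc. ICML*, 2012.

[10] D. Harel and B. Krishnamurthy, "Is there hope for linear time fault simulation?" in *Proc. FTCS*, 1987.

[11] A. Griewank, "On stable piecewise linearization and generalized algorithmic differentiation," *Optim. Methods Softw.*, vol. 28, 2013.

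[12] V. Tjeng, K. Xiao, and R. Tedrake, "Evaluating robustness of neural networks with mixed integer programming," in *Proc. ICLR*, 2019.

[13] Z. Allen-Zhu, Y. Li, and Z. Song, "A convergence theory for deep learning via over-parameterization," in *Proc. ICML*, 2019.

[14] B. Hanin and D. Rolnick, "Complexity of linear regions in deep networks," in *Proc. ICML*, 2019.

[15] D. Spielman and S.-H. Teng, "Smoothed analysis of algorithms," *J. ACM*, vol. 51, 2004.

[16] M. Blum, M. Luby, and R. Rubinfeld, "Self-testing/correcting with applications to numerical problems," *J. Comput. Syst. Sci.*, vol. 47, 1993.

[17] R. Williams, "Strong ETH breaks with Merlin and Arthur," in *Proc. CCC*, 2016.

[18] M. Ball, A. Rosen, M. Sabin, and P. Vasudevan, "Average-case fine-grained hardness," in *Proc. STOC*, 2017.

[19] V. Vassilevska Williams and R. Williams, "Subcubic equivalences between path, matrix, and triangle problems," *J. ACM*, vol. 65, 2018.

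[20] R. Williams, "A new algorithm for optimal 2-constraint satisfaction and its implications," *Theor. Comput. Sci.*, vol. 348, 2005.

[21] J. von zur Gathen and J. Gerhard, *Modern Computer Algebra*, 3rd ed. Cambridge Univ. Press, 2013.

[22] M. Alekhnovich, "Linear Diophantine equations over polynomials and soft decoding of Reed–Solomon codes," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

## Appendix A: Proof of Lemma 3

Write $a_{\le l}$ and $a_{<l}$ for the activations in the indicated layers. Since $|\phi_j(t)|\le|t|$,
$$\|a_{\le l}\|\le(1+\kappa)\|a_{<l}\|+(\kappa+1)\sqrt{\kappa n}.$$
Hence $\|a\|\le C\sqrt n$.

Each $\phi_j$ is $1$-Lipschitz, and each column of a layer matrix has norm at most $\kappa$. Summing over all edges gives
$$\sum_v\|e^v\|^2\le\sum_{i,j}W_{ji}^2a_i^2\le L\kappa^2\|a\|^2\le Cn.\tag{A.1}$$

Up to the layer of $T_v$, the vector $a^v-a$ equals $e^v$. For each later layer $l$,
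$$\|(a^v-a)_{\le l}\|\le(1+\kappa)\|(a^v-a)_{<l}\|.$$
It follows that
$$\|a^v-a\|\le(1+\kappa)^L\|e^v\|,\qquad \|y^v\|\le\sqrt L\,\kappa\,\|a^v-a\|\le C\|e^v\|.\tag{A.2}$$
Combining (A.1) and (A.2) gives $S\le Cn$. ∎

## Appendix B: Proof of Theorem 2

**Part (a), exactness.** By (7) and Lemma 3,
$$\mathbb E|K|\le k,\qquad \mathbb EY\le\frac{CnH}{\sigma^2k}\le\frac{CV}{\sigma^2k}.$$
This proves (8). A score is exact if its $N$ per-sample losses are exact, so a union bound handles $N$ samples. Changing one score replaces at most one member of the selected set. Changing the inexact scores one at a time proves the claim about selection.

**Part (a), cost.** The factors in (6) are dependent, so we need a bound on their products. Order the dither variables $\xi_1,\xi_2,\dots$ by layer. Let $k_g\le\kappa$ be the number of watched units that use $\xi_g$, and define the sums $k_{<g}$ and $k_{>g}$ accordingly.

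By Lemma 2, $\mathbb E[k_g\mid\xi_{<g}]\le\mu_g$ for constants $\mu_g$ with $\sum_g\mu_g=k$. Expanding the square and using $k_g^2\le\kappa k_g$ gives
$$\mathbb E|K|^2\le k^2+\kappa k,\qquad \mathbb E[k_{>g}^2\mid\xi_{\le g}]\le k^2+\kappa k.\tag{B.1}$$

Let $Z=\sum_gZ_g$, where $Z_g\ge0$ is determined by $\xi_{\le g}$. Put $m_g=\mathbb E[Z_g\mid\xi_{<g}]$, and suppose that $\sum_gm_g\le M$ always holds. We claim that
$$\mathbb E\big[(|K|+1)^pZ\big]\le Ck^pM\qquad(p=1,2).\tag{B.2}$$
Indeed, $(|K|+1)^p\le C(k_{<g}^p+1+k_{>g}^p)$ for every $g$. For the first term,
$$\sum_g\mathbb E[k_{<g}^pZ_g]=\sum_g\mathbb E[k_{<g}^pm_g]\le M\,\mathbb E|K|^p\le Ck^pM.$$
By (B.1), the other two terms contribute at most $Ck^p\sum_g\mathbb EZ_g\le Ck^pM$. This proves (B.2).

Decompose $X$ and $Y$ according to the dither variable of the flipped unit. By Lemmas 2 and 3 and the Cauchy–Schwarz inequality, (B.2) applies to $X$ with
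$$M=\frac{\sqrt{VH\cdot Cn}}{2\sigma}\le\frac{CV}\sigma.$$
It applies to $Y$ with $M=CV/(\sigma^2k)$. The expectation of (6) is therefore at most
$$C\Big(kV+k\frac V\sigma+k^2\frac{V}{\sigma^2k}\Big)\le\frac{CkV}{\sigma^2}.$$

**Part (b).** Lemma 3 gives $|y_j^v|\le C\tau/\sqrt n$. This is at most $r$ for the stated $k$, because $H\le L\kappa n$. A unit with $|z_j|>r$ then cannot be flipped, so $Y=0$.

**Part (c).** Condition on everything before layer $l$, and let $j$ lie in layer $l$. Then $z_j-b_j$ is a centered Gaussian with variance at most $2\|a_{<l}\|^2/n$. If $T_v$ lies before layer $l$, then $y_j^v$ is a centered Gaussian with variance at most $2\|(a^v-a)_{<l}\|^2/n$. Otherwise $y_j^v=0$.

These variables and the weights number $O(n^3)$ in total. By a union bound, with probability at least $1-1/(2n)$ each has magnitude at most $C\sqrt{\log n}$ times its conditional standard deviation. The standard norm bound for Gaussian matrices shows that all layer matrices have norm at most $5$, except with probability $e^{-\Omega(n)}$.

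On both events the network is regular, so Appendix A applies. It gives $\|a\|\le C\sqrt n$, and then successively
$$\|a\|_\infty\le C\sqrt{\log n},\qquad \|a^v-a\|\le C\|e^v\|\le\frac{C\log n}{\sqrt n},\qquad |y_j^v|\le\frac{C\log^{3/2}n}{n}.$$
The last quantity is at most $r$ for the stated $k$. Hence $Y=0$. ∎

## Appendix C: Proof of Theorem 3

Let $A$ be the adjacency matrix of the graph. If $u$ is the column of a vertex, then $u^\top Au$ is twice the number of triangles through that vertex. We recover these numbers from scores.

**The network.** Let $R_4=\frac12\mathbf 1\mathbf 1^\top-I$ be of size $4$. For $s$ a power of $4$, let $R_s$ be its tensor power of size $s$, with $R_1=1$. Then $R_s$ is orthogonal, has entries $\pm s^{-1/2}$, and fixes $\mathbf 1$.

Split $\{1,\dots,n\}$ into $k^2$ blocks of size $s=n/k^2$. Let $B$ be block diagonal with blocks $R_s$. Give each block $\beta$ two vectors $p_\beta,q_\beta\in\{1,\dots,n^5+1\}^n$. Let $P$ have rows $p_\beta^\top$, and $Q$ have columns $q_\beta$, at all indices in $\beta$. Put $\varepsilon=n^{-20}$.

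The input is $\mathbf 1\in\mathbb R^{2n}$. There are four hidden ReLU layers, each with two halves of size $n$ whose activations are called $c_l$ and $g_l$. Their preactivations, omitting the layer's own dither, are as follows.

| Layer | First half | Second half |
|---|---|---|
| 1 | $R_n\mathbf 1+2\cdot\mathbf 1$ | $0$ |
| 2 | $c_1+\mathbf 1$ | $\varepsilon Qc_1+3\cdot\mathbf 1$ |
| 3 | $c_2+\mathbf 1$ | $\varepsilon Ag_2+3\cdot\mathbf 1$ |
| 4 | $c_3+\mathbf 1$ | $Bc_3+\varepsilon Pg_3-5\cdot\mathbf 1$ |

Here $R_n$ acts on the first half of the input. The output is $n^{-1/2}\mathbf 1^\top c_4+\varepsilon\mathbf 1^\top g_4$, the label is $0$, and unspecified weights are zero. The network is regular with $L=\kappa=5$, and $V\le17n^2$.

**One deletion.** Deleting an entry in row $i$ of $R_n$ changes $c_{1,i}$ by $\theta=\pm n^{-1/2}$. The units of $c_1,\dots,c_4,g_2,g_3$ have preactivations at least $2$ and stay active. For unit $j$ of $g_4$,
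$$z_j=\zeta_j+O(n^{-13}),\qquad y_j=\theta\big(B_{ji}+\varepsilon^3p_{\beta(j)}^\top Aq_{\beta(i)}\big)=\theta B_{ji}+O(n^{-13}).\tag{C.1}$$
Here $\beta(j)$ is the block of $j$, and $\zeta=B(\xi^1+\xi^2+\xi^3)+\xi^4$. The vectors $\xi^1,\xi^2,\xi^3,\xi^4$ are the dithers of $c_1,c_2,c_3,g_4$.

Let $\mathcal E$ be the event that both of the following hold:

- exactly one $j\in\beta(i)$ has $\zeta_j$ between $0$ and $-\theta B_{ji}$;
- every $\zeta_j$ is more than $n^{-10}$ away from both $0$ and $-\theta B_{ji}$.

For $j\in\beta(i)$, the interval in the first condition has length $h=(ns)^{-1/2}$, and $sh=1/k$. Each $\zeta_j$ has a symmetric log-concave density and variance $4/3$. Chebyshev's inequality gives $\Pr(0<\zeta_j<2)\ge1/3$. Since the density is nonincreasing on $[0,\infty)$, each interval has probability at least $h/6$.

Conditioning on $\xi^1,\xi^2,\xi^3$ shows that two given coordinates both lie in their intervals with probability at most $h^2/4$. The second condition fails with probability at most $2n^{-9}$. Therefore
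$$\Pr(\mathcal E)\ge\frac1{6k}-\frac1{4k^2}-2n^{-9}\ge\frac1{13k}.\tag{C.2}$$

On $\mathcal E$, the deletion flips exactly one unit $j$, which is known from $\zeta$. By Lemma 1, the output changes by a linear term plus $\varepsilon\psi_j(y_j)$. One backward pass gives the linear term for all $i$, and $\psi_j(y_j)=\pm(z_j+y_j)$ with a known sign.

By (C.1), the output change is thus a known nonconstant affine function of the integer $p_\beta^\top Aq_\beta\in[0,2n^{12}]$, where $\beta=\beta(i)$. Throughout this range the output stays positive and its change has the sign of $\theta$, because the path through $c_4$ dominates. The score is therefore strictly monotone in that integer. Bisection recovers the integer from the exact score in $O(\log n)$ operations.

**One trial.** Assign $k^2$ distinct random vertices to the blocks, and let $u_\beta$ be the column of $A$ assigned to $\beta$. Draw $p'_\beta,q'_\beta$ uniformly from $\{1,\dots,n^5\}^n$. Draw one dither. For each block, draw a uniform *probe* among the entries of $R_n$ in its rows.

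Call $\mathcal A$ on four networks with this dither. In them, $p_\beta$ is $p'_\beta$ or $p'_\beta+u_\beta$, and $q_\beta$ is $q'_\beta$ or $q'_\beta+u_\beta$, with the same choice in all blocks. The event $\mathcal E$ for a probe is the same in all four networks. When it holds, decode the four scores of the probe and cast a vote for the value
$$u^\top Au=(p'+u)^\top A(q'+u)-(p'+u)^\top Aq'-p'^\top A(q'+u)+p'^\top Aq'.$$
The additional work is $O(n^2)$.

**Errors.** Given the assignment, the law of each network is within total variation distance $2n^{-3}$ of the law of the unshifted network. That law does not depend on the assignment. Under it, the probe of a uniformly random block is uniform among $n^2$ weights, so its score is inexact with probability at most $17/(4000k)$.

Fix a vertex and condition on its being assigned. Its block is uniform. The probability that any of its four scores is inexact is at most
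$$\frac{68}{4000k}+8n^{-3}\le\frac1{52k}.$$
By (C.2), it receives a correct vote with probability at least $3/(52k)$, and an incorrect vote with probability at most $1/(52k)$.

A vertex is assigned with probability $k^2/n$. After $O((n/k)\log n)$ independent trials, Chernoff's bound and a union bound show that, with high probability, the majority vote is correct for every vertex. This decides whether the graph contains a triangle. ∎

## Appendix D: Proof of Theorem 4

Take an OV instance with $d=O(\log m)$. Both reductions have $V=m\operatorname{polylog}m$ and use $m\operatorname{polylog}m$ additional time. An $O(V^{2-\epsilon})$ algorithm for either task would therefore contradict the OV hypothesis.

**Part (a).** Use an input $x=1$ and three hidden layers:
$$s_i=(1-x)^+,\qquad h_0=\Big(\sum_is_i\Big)^+,\quad h_t=\Big(\sum_iA_{it}s_i\Big)^+,\qquad g_j=\Big(h_0-\sum_tB_{jt}h_t\Big)^+.$$
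Here $1\le i,j\le m$ and $1\le t\le d$. The output is $\Lambda\sum_jg_j$. This core has $V_0=O(md)$ weights, and all its hidden activations are zero.

Deleting the weight entering $s_i$ makes $s_i=1$ and $g_j=\mathbf 1\{\langle A_i,B_j\rangle=0\}$. Deleting any other core weight has no effect.

Choose $V=O(V_0)$ with $\lfloor\rho V\rfloor\ge V_0$ and $V-\lfloor\rho V\rfloor\ge m$. Connect $V-V_0$ new inputs directly to the output with unit weights. Give $\lfloor\rho V\rfloor-V_0$ of these inputs the value $0$, and the rest the value $1$. Set the label equal to the undeleted output, so that each score is the fourth power of the output change. Take $\Lambda=\lceil V^{c+1}\rceil$.

Let $\mathcal Z$ consist of the core weights and the weights leaving zero inputs. It has size $\lfloor\rho V\rfloor$, and every weight outside it has score $1$.

If there is no orthogonal pair, $\mathcal Z$ is the only set of this size with total score zero, so the algorithm must return it. If there is an orthogonal pair, its total score is at least $\Lambda^4$. Replacing the $m$ weights entering the units $s_i$ by weights outside $\mathcal Z$ gives total score $m$. Since $\Lambda^4>V^cm$, the algorithm cannot return $\mathcal Z$. Its answer therefore decides OV.

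**Part (b).** We use two published facts about a prime field $\mathbb F_p$ with $p=O(M)$.

- Interpolation and evaluation of a polynomial of degree below $M$ at up to $M$ points take $M\operatorname{polylog}M$ time [21].
- Let $\Delta=\Theta(M)$, and let values at $M$ distinct points be given. There are $O(1)$ polynomials of degree below $\Delta$ that agree with at least $2\sqrt{\Delta M}$ of the values. They can be listed in randomized time $M\operatorname{polylog}M$ [22].

Put $M=\lceil40md/\gamma^2\rceil$ and choose a prime $p\in(M,2M]$. Interpolate polynomials $\alpha_t$ of degree below $m$ with $\alpha_t(i)=A_{it}$. Following [17], define
$$G(x)=\sum_{j=1}^m\prod_{t=1}^d\big(1-B_{jt}\alpha_t(x)\big).$$
Its degree is below $md$. Since $p>m$, the value $G(i)$ is the number of vectors $B_j$ orthogonal to $A_i$. Compute $\alpha_t(x)$ for all $t$ and all $x\in\{1,\dots,M\}$.

The network has $\nu$ inputs equal to $1$, and a ReLU unit $s_x$ for each $x$. This unit has bias $\nu$ and weight $-1$ from every input. Thus $s_x=0$, and deleting any one of its incoming weights makes $s_x=1$.

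For each $t$ and each bit position, the next layer sums those $s_x$ for which that bit of $\alpha_t(x)$ is one. When only $s_x$ is active, this layer holds the binary expansions of $\alpha_1(x),\dots,\alpha_d(x)$. A Boolean circuit of size $m\operatorname{polylog}m$ and polylogarithmic depth then evaluates the formula for $G$ modulo $p$. We build it from NOR gates, each of which is the ReLU unit $(1-a-b)^+$.

The output is the resulting integer in $\{0,\dots,p-1\}$ plus $p\sum_xs_x$, and the label is $0$. Without deletion the output is $m$. Every weight entering $s_x$ therefore has score
$$\big((p+G(x))^2-m^2\big)^2,$$
which determines $G(x)$. Choose $\nu=\operatorname{polylog}m$ so large that the remaining weights form at most a $\gamma/2$ fraction of $V$.

Suppose that $\gamma V$ returned scores are exact. Then at least a $\gamma/2$ fraction of the weights entering the units $s_x$ have exact scores. For each $x$, decode the score of one independently chosen incoming weight. By Hoeffding's inequality, with high probability at least
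$$\gamma M/3\ge2\sqrt{mdM}$$
of the decoded values agree with $G$. List decoding gives $O(1)$ candidates, including $G$.

Any other candidate agrees with $G$ on at most a fraction $md/M\le1/40$ of the points. Evaluating $G$ directly at $O(\log m)$ random points, at cost $O(md)$ each, identifies it with high probability. Fast evaluation of $G$ at $1,\dots,m$ now decides OV. ∎
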